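# The Cost of Position-Invariant Stimulus Mixing for Neurons of Bounded Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron that responds identically to all translations of a scene must mix the stimuli in it, and common forms of mixing severely degrade population codes. We determine how much of this cost is unavoidable. We consider $N$ independent, uniformly distributed circular stimuli and $n$ independently noisy neurons, with $n$ between $N$ and a fixed power of $N$. Mean responses are arbitrary functions of the scene, subject to fixed positive bounds on firing rate and a fixed bound on total tuning slope. We prove that the smallest mean angular error of a translation-invariant population, measured up to translation, is of order
$$\sqrt{N/n}+\exp\big(-\Theta(n/(N\log^2N))\big).$$
The first term is the error of the best unmixed code. Thus, for large $N$, order $N\log^2N$ neurons are necessary and sufficient for any fixed accuracy better than chance. A further factor of order $\log\log N$ makes mixing harmless up to a constant, even for a randomly wired two-stage circuit without negative weights. In contrast, pooling shifted copies of a tuning curve by any symmetric rule, such as the average or the maximum, requires at least order $N^2$ neurons. For linear decoders, weighted averaging with random preferred stimuli is optimal up to a constant at given mixing weights.

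## Introduction

When several objects fall inside a receptive field, many cortical neurons respond with a weighted average or a power mean of their responses to the separate objects (Britten and Heuer, 1999; Zoccolan et al., 2005). Orhan and Ma (2015) called this stimulus mixing and computed its effect on Fisher information. For two stimuli, they found that averaging can be very harmful and that rules close to the maximum are less so. Numerically, the harm grew as the number of stimuli rose to six. They asked why cortex mixes in so costly a way, and suggested that the cost may be a by-product of building invariant representations.

Assessing this suggestion requires a result about all mixing rules. Invariance does force mixing, because a translation-invariant neuron gives every position the same average weight. The question is how much accuracy this has to cost.

Here we answer the question up to constants, for independent uniform circular stimuli, polynomially many neurons of bounded rate and slope, and independent noise. With $N$ stimuli decoded up to translation, invariance multiplies the number of neurons needed for a fixed accuracy by order $\log^2N$. Averaging multiplies it by order $N$. At high accuracy, the unavoidable cost falls to a constant factor. The lower bounds hold for every decoder, and also for the correlated noise used by Orhan and Ma.

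The main lower bound builds on the theory of influences (Kahn et al., 1988; Bourgain et al., 1992; Talagrand, 1994). We prove a variance inequality for arbitrary mixing weights. Its equal-weight case is a functional counterpart of known threshold and boundary bounds for symmetric sets (Friedgut and Kalai, 1996; Keller et al., 2012). Cordero-Erausquin and Ledoux (2012) proved related inequalities, and Austin (2016) showed that the functions we consider are close to functions of boundedly many variables.

Our codes take a maximum over positions of a conjunction of features. This architecture appears in models of object recognition (Riesenhuber and Poggio, 1999; Mel and Fiser, 2000), in the tribes function (Ben-Or and Linial, 1985), and in DNA sequencing with gapped probes (Preparata and Upfal, 2000). Bruna et al. (2014) and Cahill et al. (2022) studied the stable inversion of pooling. To our knowledge, matching bounds on decoding error over all invariant noisy neurons of bounded slope have not been obtained before.

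## Materials and Methods

### Encoding model

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Number of stimuli, number of neurons |
| $F_k$, $r_k$ | Mean response and noisy response of neuron $k$ |
| $w_j(F)$ | Mixing weight of stimulus $j$ in $F$ |
| $G$ | Group of permutations of the positions |
| $d$, $d_G$ | Mean angular distance, and its minimum over $G$ |
| $V$ | Total signal variance, $\sum_k\operatorname{Var}F_k(s)$ |

*Table 1. Main notation.*

**Stimuli and mean responses:** A scene $s=(s_1,\dots,s_N)$, with $N\ge2$, consists of independent uniform angles, one at each position. For angles, $|\cdot|\in[0,\pi]$ denotes angular distance. Fix a von Mises curve
$$f(u)=\alpha e^{\gamma(\cos u-1)}+\eta,\qquad \alpha,\gamma>0,\quad\eta\ge0,$$
and constants $0<b<B$ and $L$ with $b\le f\le B$ and $|f'|\le L$. A mean response $F$ is *admissible* if
$$b\le F\le B,\qquad |F(s)-F(t)|\le L\max_j|s_j-t_j|. \tag{1}$$
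Then $\sum_j|\partial_jF|\le L$ almost everywhere. We define the *mixing weights* by
$$w_j(F)=L^{-1}\,\mathbb E|\partial_jF(s)|,\qquad\text{so that}\quad \sum_jw_j(F)\le1. \tag{2}$$

Equation 1 is the nonlinear form of the requirement that weights sum to at most one. The admissible class contains each $f(s_j-\phi)$ and is closed under weighted averages, maxima and minima, iterated to any depth. Since $\log f$ is $\gamma$-Lipschitz, suitable $b,B,L$ independent of $N$ also admit all power means of von Mises responses and the divisive model of Orhan and Ma.

**Noise:** Given the mean vector $\mu=(F_k(s))_k$, the responses follow one of three models:

- independent Poisson;
- Gaussian with covariance $\sigma^2R$;
- Gaussian with covariance $SRS$, where $S=\operatorname{diag}(\sqrt{\mu_k})$.

Here $R$ is any stimulus-independent correlation matrix with eigenvalues at least $\lambda_0>0$. The limited-range correlations of Orhan and Ma, with peak correlation $c_0<1$, satisfy this with $\lambda_0=1-c_0$. *Independent noise* means Poisson noise or $R=I$.

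**Invariance and error:** For a permutation $g$, let $(s^g)_j=s_{g(j)}$. Fix $K\ge2$. A *shift group* is a transitive permutation group $G$ with $|G|\le N^K$ whose non-identity elements each fix at most $N^{3/4}$ positions. The translations of a ring or periodic grid form a shift group. For a large square grid, rotations and reflections may be included.

A neuron is *invariant* if $F(s^g)=F(s)$ for all $g\in G$. Such neurons cannot distinguish $s$ from $s^g$, so we set
$$d(s,t)=\frac1N\sum_j|s_j-t_j|,\qquad d_G(s,t)=\min_{g\in G}d(s,t^g).$$
The error of a decoder $\hat s(r)$ is $\mathcal E=\mathbb E\,d_G(s,\hat s)$. Taking $G$ trivial gives the ordinary error, whose chance level is $\pi/2$.

Positive constants $c,C$ may change from line to line. They depend only on $f,b,B,L,K,\sigma,\lambda_0$.

### Response variance of an arbitrary mixing rule

We show that every admissible $F$, with weights $w_j$, satisfies
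$$\operatorname{Var}F\le CL^2\sum_j\frac{w_j}{\log^2(e/w_j)}, \tag{3}$$
where $C$ is an absolute constant. Terms with zero numerator are omitted throughout.

We use the inequality of Talagrand (1994). For a real function $Y$ on a finite discrete cube with uniform measure, let $\nabla_iY$ be its change when bit $i$ is flipped. Then
$$\operatorname{Var}Y\le C\sum_i\frac{\|\nabla_iY\|_2^2}{1+\log(\|\nabla_iY\|_2/\|\nabla_iY\|_1)}. \tag{4}$$

**Bounded functions:** Let $\Omega(v)=v/\log(e+1/v)$. This function is increasing, and $\Omega(\lambda v)\le\lambda\Omega(v)$ for $0<\lambda\le1$. We claim that every Lipschitz $Y:[0,1]^N\to[0,1]$ satisfies
$$\operatorname{Var}Y\le C\sum_j\Omega(\mathbb E|\partial_jY|). \tag{5}$$

First take a $[0,1]$-valued function in Equation 4, and put $v=\|\nabla_iY\|_1$. Then $z=\|\nabla_iY\|_2/v$ lies in $[1,v^{-1/2}]$. The $i$th term equals $v^2z^2/(1+\log z)$, which increases with $z$. It is therefore at most $v/(1+\frac12\log(1/v))\le2\Omega(v)$.

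Now expand each continuous coordinate in binary, as in Bourgain et al. (1992). Flipping digit $i$ of coordinate $j$ moves it within a dyadic interval of length $2^{1-i}$. The change in $Y$ is at most the integral of $|\partial_jY|$ over that interval, so its mean absolute value is at most $2^{1-i}\mathbb E|\partial_jY|$.

The same bound holds for the conditional expectation of $Y$ given finitely many leading digits. By Equation 4, the variance of that conditional expectation is at most $C\sum_{j,i}2^{1-i}\Omega(\mathbb E|\partial_jY|)$. Letting the number of digits grow proves Equation 5.

**Slicing at quantiles:** Let $X(y)=F(2\pi y)/(2\pi L)$ on $[0,1]^N$. Then $\sum_j|\partial_jX|\le1$ and $\mathbb E|\partial_jX|=w_j$. Choose a median $\tau_0$ and numbers $\tau_0\le\tau_1\le\cdots$ such that
$$P(X>\tau_i)\le2^{-i-1}\le P(X\ge\tau_i).$$
Put $\Delta_i=\tau_{i+1}-\tau_i$ and $w_{ij}=\mathbb E\big[|\partial_jX|\,\mathbf 1\{\tau_i<X<\tau_{i+1}\}\big]$. Then
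$$\sum_jw_{ij}\le2^{-i-1},\qquad\sum_iw_{ij}\le w_j. \tag{6}$$

If $\Delta_i>0$, consider $Y_i=\min(1,(X-\tau_i)_+/\Delta_i)$. It equals 0 with probability at least $1/2$ and equals 1 with probability at least $2^{-i-2}$. Hence $\operatorname{Var}Y_i\ge2^{-i-3}$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\mathbb E|\partial_jY_i|=w_{ij}/\Delta_i$. Equation 5 and $w_{ij}\le w_j$ give, for an absolute constant $C_1$,
$$2^{-i}\Delta_i^2\le C_1\sum_jw_{ij}\,\frac{\Delta_i}{\log(e+\Delta_i/w_j)}. \tag{7}$$

Write $\ell_j=\log(e/w_j)\ge1$. If $\Delta_i\le\sqrt{w_j}$, the fraction in Equation 7 is at most $\sqrt{w_j}\le4/\ell_j^2$. Otherwise its denominator is at least $\max(1,(\ell_j-1)/2)\ge\ell_j/3$, so the fraction is at most $3\Delta_i/\ell_j$. In both cases it is at most $\Delta_i^2/C_1+C/\ell_j^2$.

By Equation 6, the terms $\Delta_i^2/C_1$ contribute at most half of the left side of Equation 7. Absorbing them and summing over $i$ yields
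$$\sum_i2^{-i}\Delta_i^2\le C\sum_jw_j/\ell_j^2.$$

Finally, $(X-\tau_0)_+\le\sum_i\Delta_i\mathbf 1\{X>\tau_i\}$ almost surely. With $a_i=2^{-i/2}\Delta_i$,
$$\mathbb E(X-\tau_0)_+^2\le\sum_{i,i'}a_ia_{i'}2^{-|i-i'|/2}\le6\sum_ia_i^2.$$
The same argument applies to $-X$. Since $\operatorname{Var}X\le\mathbb E(X-\tau_0)^2$, Equation 3 follows.

### From response variance to decoding error

Consider any admissible population, any of our noise models, any decoder, and any group with $|G|\le N^K$, possibly trivial. We show that
$$\mathcal E\ge ce^{-CV/N},\qquad \mathcal E\ge\frac\pi2-C\sqrt{\frac{V+\log N}{N}},\qquad \mathcal E\ge c\sqrt{\frac Nn}\quad(n\ge N). \tag{8}$$

**Bounds on information:** For mean vectors in $[b,B]^n$, the response distributions satisfy
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le C\|\mu-\mu'\|^2. \tag{9}$$
For Poisson noise, each coordinate contributes at most $(\mu_k-\mu_k')^2/b$. For covariance $\sigma^2R$, the constant is $1/(2\sigma^2\lambda_0)$.

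For covariance $SRS$, let $\zeta_k=\sqrt{\mu_k/\mu_k'}-1$ and $Z=\operatorname{diag}(\zeta_k)$. Twice the divergence equals
$$(\mu-\mu')^T(S'RS')^{-1}(\mu-\mu')+\operatorname{Tr}[R^{-1}ZRZ]+2\sum_k[\zeta_k-\log(1+\zeta_k)].$$
The trace is at most $\|\zeta\|^2/\lambda_0$, so all three terms are $O(\|\mu-\mu'\|^2)$.

The mutual information $I(s;r)$ is at most the mean divergence from any fixed reference distribution. Using $P_{\mathbb E\mu}$ gives $I(s;r)\le CV$.

For a second bound, round each angle to one of $M=\lceil\sqrt{n/N}\rceil$ equally spaced values, obtaining $\bar s$. Equations 1 and 9 give
$$I(s;r)\le N\log M+I(s;r\mid\bar s)\le N\log M+Cn/M^2\le N\log M+CN.$$

**Bounds on error:** Put $\iota=(I(s;r)+\log|G|)/N$, and let $u$ be uniform on $[0,\pi]$. We use the inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$. Apply it to the joint law of $(s,\hat s)$, the product of its marginals, and $\varphi=-\lambda Nd_G$ with $\lambda>0$. Bounding a maximum over $G$ by a sum gives
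$$\lambda\mathcal E\ge-\iota-\log\mathbb Ee^{-\lambda u}.$$

Since $\mathbb Ee^{-\lambda u}\le1/(\lambda\pi)$, the choice $\lambda=e^{1+\iota}/\pi$ yields $\mathcal E\ge\pi e^{-1-\iota}$. Hoeffding's lemma, $\mathbb Ee^{-\lambda u}\le e^{-\lambda\pi/2+\lambda^2\pi^2/8}$, yields $\mathcal E\ge\pi/2-\pi\sqrt{\iota/2}$. Substituting the information bounds proves Equation 8.

### Random templates

In this and the next three subsections, $G$ is a shift group, the noise is independent, and $N\le n\le N^K$. We may assume that $N$ is large. For bounded $N$, the upper bounds follow from $\mathcal E\le\pi$ by enlarging $C$. Set
$$m=\lceil\log_2|G|\rceil+8,\qquad h=\frac{\pi}{2m},\qquad\varepsilon=\sqrt{\frac Nn},\qquad x=\frac{n}{Nm^2}.$$
Note that $m$ is of order $\log N$.

**Aperiodic scenes:** Let $\rho(s,t)=1-2d(s,t)/\pi$. Associate with $s$ the function $(a,\phi)\mapsto\operatorname{sgn}\cos(s_a-\phi)$ of a uniform position $a$ and a uniform angle $\phi$. These functions are unit vectors in $L^2$, and $\rho$ is their inner product.

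Call $s$ *aperiodic* if $\rho(s,s^g)\le1/(2m^2)$ for all $g\ne\mathrm{id}$. For a random scene, $\mathbb E\rho(s,s^g)$ is the fraction of positions fixed by $g$, which is at most $N^{-1/4}$. Changing one stimulus changes $\rho(s,s^g)$ by at most $4/N$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $z$ with probability at most $e^{-Nz^2/8}$.

A union bound shows that $s$ is aperiodic except with probability $e^{-\sqrt N}$. The same proof applies when the angles are uniform on an even number of equally spaced values.

**Templates:** A template $\theta$ consists of $m$ independent uniform position–angle pairs $(a_i,\phi_i)$. Define
$$D_\theta(s)=\max_i|s_{a_i}-\phi_i|,\qquad U_\theta(s)=\min_{g\in G}D_\theta(s^g).$$
Fix $u\in[\pi/2-h,\pi/2]$, and say that a pair *fits* $s$ if $|s_a-\phi|\le u$. This has probability $p=u/\pi\ge(1-1/m)/2$. Consequently,
$$p^{m-1}\ge2^{1-m}/e,\qquad |G|\,p^m\ge2^{-11}. \tag{10}$$

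Computing overlaps of arcs gives two further facts. A pair fits both $s$ and $t$, at any two radii up to $\pi/2$, with probability at most
$$\beta(s,t)=\frac{1+\rho(s,t)}4.$$
It fits $s$ but not $t$ with probability
$$\delta=\frac1N\sum_a\frac{\min(|s_a-t_a|,2u)}{2\pi}\ge\frac{p\,d(s,t)}\pi. \tag{11}$$

**Lemma 1.** *If $t$ is aperiodic and $d(s,t)=d_G(s,t)$, then*
$$\sum_{g\ne\mathrm{id}}\beta(s,t^g)^{m-1}\le p^{m-1}/8.$$

*Proof.* Suppose $k$ elements $g$ satisfy $\rho(s,t^g)\ge z>0$. Applying Cauchy–Schwarz to the sum of their unit vectors gives $k^2z^2\le k+k^2/(2m^2)$. For $z=1/m$, this gives $k\le2m^2$. For $z=3/4$, it gives $k\le1$. The identity maximizes $\rho(s,t^g)$, so all other $g$ have $\rho(s,t^g)<3/4$. Therefore, for large $N$,
$$\sum_{g\ne\mathrm{id}}\big(2\beta(s,t^g)\big)^{m-1}\le e|G|2^{1-m}+2m^2(7/8)^{m-1}\le\frac e{128}+o(1)\le\frac1{25}.$$
Now use Equation 10 and $e/25<1/8$. ∎

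Call $\theta$ *clean* for $s$ if one $g$ has $D_\theta(s^g)\le\pi/2-h$ and all others have $D_\theta(s^g)>\pi/2$.

**Lemma 2.** *Let $s,t$ be aperiodic. Then $\theta$ is clean for $s$ with probability at least $2^{-12}$. Moreover, for $u\in[\pi/2-h,\pi/2]$,*
$$P\big(U_\theta(s)\le u<U_\theta(t)\big)\ge2^{-13}\min\big(1,\,m\,d_G(s,t)/\pi\big). \tag{12}$$

*Proof.* Replacing each $a_i$ by $g(a_i)$ preserves the law of $\theta$, preserves $U_\theta$, and turns $D_\theta(s)$ into $D_\theta(s^g)$. For events with a unique matching shift of $s$, we may therefore take that shift to be the identity and multiply the probability by $|G|$.

For the first claim, take $u=\pi/2-h$. The template is clean with the identity as its match with probability at least
$$p^m-\sum_{g\ne\mathrm{id}}p\,\beta(s,s^g)^{m-1}\ge\tfrac78p^m,$$
by Lemma 1. Equation 10 gives the claim.

For the second claim, shift $t$ so that $d(s,t)=d_G(s,t)$. Let $A$ be the event that all pairs fit $s$ but not all fit $t$. Then
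$$P(A)=p^m-(p-\delta)^m\ge\tfrac12p^{m-1}\min(p,m\delta).$$
For any scene $v$,
$$P(A\text{ and all pairs fit }v)\le\beta(s,v)^{m-1}\min(p,m\delta).$$
The bound with $p$ follows by singling out the first pair. The bound with $m\delta$ follows from a union bound over the pair that fails to fit $t$.

Sum this over $v=s^g$ and $v=t^g$ with $g\ne\mathrm{id}$, and apply Lemma 1 twice. With probability at least $\frac14p^{m-1}\min(p,m\delta)$, the identity is the only matching shift of $s$, and no shift of $t$ matches. Multiplying by $|G|$ and using Equations 10 and 11 proves Equation 12. ∎

### Least-squares decoding

**Lemma 3.** *Suppose $k$ neurons have independent, identically distributed random tuning. Let $X_i\in[-B,B]$ be the difference between the mean responses that two fixed candidates $t$ and $t_0$ predict for neuron $i$. Suppose every true mean is within $a$ of the prediction of $t_0$. Then the sum of squared residuals of $t$ is at most that of $t_0$ with probability at most*
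$$\exp\big(Cka^2-ck\,\mathbb EX_1^2\big).$$

*Proof.* Write the residual of $t_0$ as $y_i+\xi_i$, where $|y_i|\le a$ and $\xi_i$ is centered noise. The event is $\sum_i[2X_i(y_i+\xi_i)-X_i^2]\ge0$. It implies
$$\sum_i\big[2X_i\xi_i-X_i^2/2+2a^2\big]\ge0.$$
Given the tuning, the $\xi_i$ are independent, and $\mathbb Ee^{z\xi_i}\le e^{Cz^2}$ for $|z|\le1$. A Chernoff bound with a small constant $\lambda$ bounds the conditional probability by $\exp(2\lambda ka^2-\frac\lambda4\sum_iX_i^2)$. Since $X_i$ is bounded, $\mathbb Ee^{-\lambda X_i^2/4}\le1-c\,\mathbb EX_i^2$. Averaging over the tuning completes the proof. ∎

### A randomly wired population

Give each neuron its own independent template and the mean response
$$F(s)=\max_{g\in G}\ \min_{i\le m}\ f(s_{g(a_i)}-\phi_i)=f(U_\theta(s)). \tag{13}$$
This response is admissible and invariant. We show that, averaged over the templates,
$$\mathcal E\le C\varepsilon\qquad\text{when }x\ge C\log m. \tag{14}$$

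On $[\pi/4,\pi/2]$ we have $|f'|\ge c$. For aperiodic $s,t$, Equation 12 therefore gives
$$\mathbb E_\theta|F(s)-F(t)|\ge\int_{\pi/2-h}^{\pi/2}|f'(u)|\,P\big(U_\theta(s)\le u<U_\theta(t)\big)\,du\ge c\min\big(d_G(s,t),1/m\big).$$

Take a grid of $2\lfloor\pi/\varepsilon\rfloor$ equally spaced angles. Its spacing lies in $[\varepsilon,2\varepsilon]$. Decode by least squares over all aperiodic grid scenes.

Let $t_0$ be the rounding of $s$ to the grid. It is aperiodic except with probability $e^{-\sqrt N}$, and its predictions are within $L\varepsilon$ of the true means. Condition on a scene $s$ for which $t_0$ is aperiodic. By Lemma 3 and Jensen's inequality,
$$P(\hat s=t)\le\exp\big(CN-cn\min(d_G(t_0,t),1/m)^2\big).$$

The number of grid scenes with $d_G(t_0,t)\le k\varepsilon$ is at most
$$|G|\,e^{kN}\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^N\le|G|\,(3e^k)^N.$$
For a large constant integer $k_0$, the probability that $k_0\varepsilon<d_G(t_0,\hat s)\le1/m$ is thus at most
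$$\sum_{k>k_0}|G|\,(3e^k)^Ne^{CN-cN(k-1)^2}\le e^{-N}.$$

There are at most $(2\pi m\sqrt x)^N$ grid scenes in all. Hence $d_G(t_0,\hat s)>1/m$ has probability at most $(2\pi m\sqrt x)^Ne^{CN-cNx}$, which is at most $e^{-N}$ when $x\ge C\log m$. Altogether,
$$\mathcal E\le(k_0+1)\varepsilon+\pi\big(e^{-\sqrt N}+2e^{-N}\big).$$
Since $n\le N^K$, this proves Equation 14.

### An anchored population with an efficient decoder

We next construct an invariant population satisfying
$$\mathcal E\le C(\varepsilon+e^{-cx}) \tag{15}$$
over the whole range of $n$. We may assume that $x$ exceeds a large constant, so that $\varepsilon\le h/10$.

The idea is that a clean template selects a reference frame, much as in routing models of attention (Olshausen et al., 1993). Draw $J=\lceil\min(x,m^2)\rceil$ independent templates $\theta_i$, called *anchors*, and define
$$\Gamma_i(s)=\min\big(h,\,(\pi/2-D_{\theta_i}(s))_+\big).$$
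Each $\Gamma_i$ is a minimum of single-stimulus tuning curves. Every neuron will have mean $b+Ly(s)$, where its *signal* $y\in[0,h]$ is invariant and 1-Lipschitz for the maximum distance. Such neurons are admissible for large $N$.

**Probe neurons:** For each anchor $i$ and position $j$, use $\lfloor n/(2NJ)\rfloor$ neurons with signal
$$\max_{g\in G}\min\big(\Gamma_i(s^g),\,\psi(s_{g(j)})\big),\qquad\psi(z)=\frac{1+\cos(\omega z+\chi)}{2m}.$$
Each neuron independently draws a uniform phase $\chi$ and a uniform frequency $\omega\in\{1,\dots,Q\}$. The integer $Q\le m$ is chosen below. These curves form a periodic code of the kind studied by Sreenivasan and Fiete (2011).

For $\Delta=|z-z'|$,
$$\mathbb E\big(\psi(z)-\psi(z')\big)^2=\frac1{4m^2Q}\sum_{\omega=1}^Q(1-\cos\omega\Delta)\ge\frac c{m^2}\min(Q\Delta,1)^2. \tag{16}$$
If $Q\Delta\le\pi$, this follows from $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$. Otherwise it follows from $\sum_\omega\cos\omega\Delta\le1/(2\sin(\Delta/2))\le Q/2$.

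**Register neurons:** Label the elements of $G$ by distinct $m$-bit strings, giving the identity the zero string. For anchors $i,i'$, a bit $\ell\le m$ and a value $v\in\{0,1\}$, define
$$y_{ii'\ell v}(s)=\max\big\{\min(\Gamma_i(s^g),\Gamma_{i'}(s^{g'})):\ \text{bit }\ell\text{ of }g^{-1}g'\text{ is }v\big\}.$$
An empty maximum is zero. Shifting $s$ multiplies $g$ and $g'$ on the left by the same element, so these signals are invariant.

Divide the remaining neurons, at least $n/2$, as evenly as possible among these signals. There are at most $2m^5$ signals. By a Chernoff bound, averaging estimates all of them to within $\varepsilon$, except with probability $4m^5e^{-cN/m^5}\le e^{-\sqrt N}$. Assume that this estimation succeeds and that $s$ is aperiodic.

**Aligning the anchors:** Let $\Gamma_i^{(1)}\ge\Gamma_i^{(2)}$ be the two largest entries of $(\Gamma_i(s^g))_{g\in G}$, and let $g_i$ attain the first. Then
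$$\Gamma_i^{(1)}=y_{ii10},\qquad\Gamma_i^{(2)}=\max_\ell y_{ii\ell1}.$$
The decoder accepts anchor $i$ if it estimates the first as at least $h-\varepsilon$ and the second as at most $\varepsilon$. Every clean anchor is accepted. Every accepted anchor has $\Gamma_i^{(1)}\ge h-2\varepsilon$ and $\Gamma_i^{(2)}\le2\varepsilon$. Its probe signals are therefore within $2\varepsilon$ of $\psi(s_{g_i(j)})$.

For accepted $i,i'$, the signal $y_{ii'\ell v}$ is at least $h-2\varepsilon$ if bit $\ell$ of $g_i^{-1}g_{i'}$ equals $v$. Otherwise it is at most $2\varepsilon$. The decoder thus recovers $g_i^{-1}g_{i'}$ exactly.

Given an aperiodic $s$, the anchors are clean independently. By Lemma 2, at least $2^{-13}J$ of them are clean, except with probability $e^{-cJ}$. Assume this as well. Let $i_0$ be the first accepted anchor, and put $t=s^{g_{i_0}}$. Since
$$s_{g_i(j)}=t_{g_{i_0}^{-1}g_i(j)},$$
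the decoder knows which coordinate of $t$ each accepted probe reads. Every coordinate is read by $k$ probes, where $cn/N\le k\le n/N$.

**Reading the stimuli:** Condition on $s$, the anchors and the register responses. This does not affect the law of the curves $\psi$ or the independence of the probe noise. Estimate each $t_j$ by least squares, with predictions $b+L\psi(z)$. Use an equally spaced grid with spacing in $[\tau,2\tau]$, where $\tau=1/(Q\sqrt x)$.

The grid point $z_0$ nearest to $t_j$ predicts every mean to within $3L\varepsilon$, and $k\varepsilon^2\le1$. By Lemma 3 and Equation 16, a grid point $z$ is chosen with probability at most
$$C\exp\big(-c_1x\min(Q|z-z_0|,1)^2\big),$$
where $c_1$ does not depend on $Q$. Summing separately over $|z-z_0|\le1/Q$ and $|z-z_0|>1/Q$ bounds the expected error by
$$C\tau+C\tau^{-1}e^{-c_1x}.$$

Choose $Q=\min(m,\lceil e^{c_1x/2}\rceil)$. Then $\tau\le\varepsilon+e^{-c_1x/2}$ and $\tau^{-1}e^{-c_1x}\le2\sqrt x\,e^{-c_1x/2}$.

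The excluded events add at most $\pi(2e^{-\sqrt N}+e^{-cx}+e^{-cm^2})$. Because $n\le N^K$, this is at most $C(\varepsilon+e^{-cx})$. Equation 15 therefore holds on average over the construction, and hence for some realization.

The decoder uses only averages, permutations and one-dimensional grid searches. Given a list of $G$, it takes polynomially many operations in $N$.

### One-stage pooling and small subunits

Let $F$ be admissible and $G$ transitive. A *$q$-input subunit* is an admissible function $\Psi$ that depends only on a set $A$ of $q$ positions. We show that
$$\operatorname{Var}F\le\begin{cases}C/N&\text{if }F(s)=H(s_1-\phi_1,\dots,s_N-\phi_N)\text{ with }H\text{ symmetric},\\ Cq/N&\text{if }F(s)=|G|^{-1}\sum_g\Psi(s^g),\\ CN^{-2/q}&\text{if }F(s)=\max_g\Psi(s^g).\end{cases} \tag{17}$$
Here symmetric means unchanged by all permutations of the arguments.

**Symmetric pooling:** Sort the angles $s_j-\phi_j$ in $[0,2\pi)$. The $i$th is within $2\pi\kappa$ of $2\pi i/N$, where $\kappa$ is the Kolmogorov distance of their empirical distribution from the uniform one. Thus $F$ is within $2\pi L\kappa$ of a constant. The inequality $P(\kappa>z)\le2e^{-2Nz^2}$ (Massart, 1990) gives $\mathbb E\kappa^2\le1/N$.

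**Average of subunits:** Each position belongs to a fraction $q/N$ of the sets $g(A)$, so $|\partial_jF|\le qL/N$. Parseval's identity gives $\operatorname{Var}F\le\mathbb E\sum_j(\partial_jF)^2\le qL^2/N$.

**Maximum of subunits:** Take a maximal family of $M$ disjoint sets $g(A)$. Every image of $A$ meets their union, and the average intersection has size $q^2M/N$. Hence $M\ge N/q^2$.

For $u\le\pi$, each of these $M$ copies independently has all its inputs within $u$ of a fixed maximizer of $\Psi$ with probability $(u/\pi)^q$. Therefore
$$P(\max\Psi-F>Lu)\le e^{-M(u/\pi)^q}.$$
Integrating gives $\operatorname{Var}F\le CM^{-2/q}\le CN^{-2/q}$, since $q^{4/q}$ is bounded.

### Linear decoders

Fix $v_{kj}\ge0$ with $\sum_jv_{kj}=1$, and put $W_j=\sum_kv_{kj}^2$. As for the optimal linear estimator (Salinas and Abbott, 1994), we estimate $z_j=e^{\mathrm is_j}$ by $\hat z_j=a_0+\sum_ka_kr_k$, with complex coefficients.

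**Lower bound:** Suppose $w_j(F_k)\le v_{kj}$ for all $k$. Integration by parts gives $|\mathbb E[F_k\bar z_j]|\le Lv_{kj}$. The noise covariance has eigenvalues at least $c$. Separate the noise from the rest of the error, and project the rest onto $z_j$. With $\|a\|^2=\sum_{k\ge1}|a_k|^2$, this gives
$$\mathbb E|z_j-\hat z_j|^2\ge\big(1-L\sqrt{W_j}\,\|a\|\big)_+^2+c\|a\|^2\ge\frac{c}{1+W_j}. \tag{18}$$

**Upper bound:** Assume independent noise, and let
$$F_k(s)=\sum_jv_{kj}f(s_j-\phi_{kj}), \tag{19}$$
with independent uniform $\phi_{kj}$. These neurons satisfy $w_j(F_k)\le v_{kj}$.

Given $s$, the terms of $T_j=\sum_kv_{kj}e^{\mathrm i\phi_{kj}}r_k$ are independent. Their sum has mean $f_1W_jz_j$ and variance at most $CW_j$, where $f_1=(2\pi)^{-1}\int_0^{2\pi}f(u)\cos u\,du>0$. The best multiple of $T_j$ therefore satisfies
$$\mathbb E|z_j-\hat z_j|^2\le\min_{a\in\mathbb R}\big[(1-af_1W_j)^2+Ca^2W_j\big]\le\frac C{1+W_j}. \tag{20}$$

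## Results

All results concern independent uniform stimuli and admissible neurons (Equation 1).

As a benchmark, assign each neuron to a single stimulus, with at least $\lfloor n/N\rfloor\ge1$ neurons per stimulus. Under independent noise, Equation 20 gives ordinary error at most $C\sqrt{N/n}$, because the angle of $\hat z_j$ errs by at most $\pi|\hat z_j-z_j|$. By Equation 8, no admissible population improves on this order. We call mixing *harmless* when it attains this benchmark up to a constant.

### The unavoidable cost of invariance

Let $\mathcal E_G^*(n,N)$ be the infimum of the error over all populations of $n$ admissible invariant neurons and all decoders.

**Theorem 1.** *For independent noise, every shift group $G$, and $N\le n\le N^K$,*
$$c\left(\sqrt{\frac Nn}+e^{-Cn/(N\log^2N)}\right)\le\mathcal E_G^*(n,N)\le C\left(\sqrt{\frac Nn}+e^{-cn/(N\log^2N)}\right).$$
*If $N\to\infty$ and $n=o(N\log^2N)$, the error is at least $\pi/2-o(1)$. Both lower bounds also hold for the correlated noise models.*

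*The upper bound is attained by neurons that take maxima of minima of single-stimulus tuning curves, with a decoder that uses polynomially many operations.*

*Proof.* Invariance and transitivity make all weights of a neuron equal, so each is at most $1/N$. Equation 3 gives $V\le Cn/\log^2N$, and Equation 8 gives the lower bounds. The upper bound is Equation 15. ∎

There are thus three regimes. Well below $N\log^2N$ neurons, every invariant code is at chance, although an unmixed code can already be accurate. Above this size, the optimal error falls exponentially. At order $N\log^2N\log\log N$ it reaches the unmixed benchmark, and from then on invariance costs only a constant factor.

### Mixing weights limit every nonlinear rule

The lower bound depends only on how a neuron distributes its weights.

**Theorem 2.** *Let $\Phi(F)=\sum_jw_j(F)/\log^2(e/w_j(F))$. Every admissible neuron has $\operatorname{Var}F\le CL^2\Phi(F)$. For every admissible population, each of the noise models, and every decoder,*
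$$\mathbb E\,d(s,\hat s)\ge c\exp\Big(-\frac CN\sum_k\Phi(F_k)\Big).$$

*Proof.* Combine Equations 3 and 8. ∎

Orhan and Ma used the entropy of the weights as a numerical predictor of the cost of linear mixing. Theorem 2 gives a rigorous counterpart for nonlinear rules. It also shows that exact invariance is unnecessary for the lower bound. If all weights are at most $N^{-a}$ for a fixed $a>0$, then $\Phi\le1/(a\log N)^2$, and order $N\log^2N$ neurons are again required.

### Random mixing without negative weights can be harmless

**Theorem 3.** *Let the noise be independent, let $G$ be a shift group, and let $N\ge3$. If*
$$CN\log^2N\log\log N\le n\le N^K,$$
*then the random population of Equation 13 admits a decoder whose error, averaged over the wiring, is at most $C\sqrt{N/n}$.*

*Proof.* This is Equation 14. ∎

In their linear model, Orhan and Ma found that the orthogonality condition for harmless coding requires either negative weights or no mixing. Two nonlinear stages remove this obstacle, up to a constant factor. Each neuron in Equation 13 weights all positions equally and is a nondecreasing function of ordinary von Mises inputs. The two stages are the limiting power means with exponents $-\infty$ and $+\infty$.

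### Simpler pooling rules cost a power of the set size

**Theorem 4.** *Let $N\to\infty$. Under each of the noise models, every decoder has error at least $\pi/2-o(1)$, even up to a shift group, in each of the following cases:*

1. *Every neuron is an admissible symmetric function of the angles $s_j-\phi_{kj}$, for arbitrary $\phi_{kj}$, and $n=o(N^2)$.*
2. *Every neuron averages a $q$-input subunit over a transitive group, and $n=o(N^2/q)$.*
3. *Every neuron maximizes a $q$-input subunit over a transitive group, and $n=o(N^{1+2/q})$.*

*Proof.* In each case, Equation 17 gives $V=o(N)$. Apply the second bound in Equation 8. ∎

The first case includes the average, the median, the maximum and every equal-weight power mean of von Mises responses. Exponents may differ between neurons, and preferred stimuli may differ between positions. The order $N^2$ is sharp for this class under independent noise, since equal-weight averaging has $W_j=n/N^2$ in Equation 20.

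The other cases show why both stages of Equation 13 matter. Averaging subunits of logarithmic size still requires nearly $N^2$ neurons. Maximizing over a subunit can succeed with $O(N\log^2N)$ neurons only if it has at least order $\log N/\log\log N$ inputs.

### Linear mixing is optimal, up to a constant, for linear decoders

**Theorem 5.** *Fix $v_{kj}\ge0$ with $\sum_jv_{kj}=1$, and let $W_j=\sum_kv_{kj}^2$. For every admissible population with $w_j(F_k)\le v_{kj}$, every affine estimate of $e^{\mathrm is_j}$ has mean squared error at least $c/(1+W_j)$. Under independent noise, weighted averaging with these weights (Equation 19) achieves at most $C/(1+W_j)$, averaged over its preferred stimuli.*

*Proof.* These are Equations 18 and 20. ∎

## Discussion

Invariance forces stimulus mixing, but in this model it does not force the large cost of averaging. At fixed accuracy, averaging needs order $N$ neurons per stimulus, whereas the best invariant rule needs order $\log^2N$. The remaining growth is unavoidable. It confirms the proposal of Orhan and Ma that mixing can produce a set size effect even when the number of neurons, and hence total activity, grows in proportion to the number of stimuli.

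The results also suggest an answer to their question of why linear mixing is common. At given weights, no nonlinear rule improves a linear readout of individual stimuli by more than a constant factor. The savings from conjunctive pooling require a nonlinear decoder. Rules near averaging may therefore suffice where individual stimuli are read out linearly.

Several restrictions matter. The slope bound excludes neurons whose gain grows with set size. Errors are averaged over independent uniform stimuli, and invariant codes are judged only up to a shift. We have not optimized the constants, so the theorems describe scaling and give no numerical predictions for displays of a few items. The upper bounds assume independent noise. The efficient decoder uses a specially constructed population, whereas our decoder for the random population performs an exhaustive search. Whether the random population can be decoded efficiently remains open, as do the sharp constants in Theorem 1.
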